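# Angles between the isotypic subspaces of the rook monoid algebra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Malandro observed that the isotypic subspaces of the rook monoid algebra $\mathbb CR_n$ need not be orthogonal under the natural inner product, and that the ranks become more entangled as $n$ grows. We measure this entanglement. We give explicit formulas for the principal angles between any two isotypic subspaces and for the singular values of the isotypic projections. As $n\to\infty$, all but a vanishing fraction of the nonzero singular values, counted with multiplicity over all the projections, equal $n^{(1/2-2/\pi^2+o(1))\sqrt n}$. We also show that the logarithms of the eigenvalues of the matrix comparing the natural and groupoid inner products are asymptotically normal on the scale $n^{1/4}\log n$.

## 1. Introduction

Spectral analysis describes a dataset through its projections onto the isotypic subspaces of a module. In the symmetric group analysis of P. Diaconis [4] these projections are orthogonal, so none of them can magnify a perturbation of the data. In [12], M. Malandro extends the method to the rook monoid $R_n$, the monoid of partial rankings of $n$ objects, where orthogonality under the natural inner product is lost. He exhibits the failure for $n=1$ and attributes it to an entanglement of ranks that grows with $n$ [12, Section 4.3]. He then restores orthogonality with a second inner product, taken from [13] and built on the groupoid basis of B. Steinberg [18].

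In this paper we ask how far from orthogonal the isotypic subspaces are, and how far apart the two inner products are. We prove four results.

First, Theorem 3.1 splits the change from the semigroup basis to the groupoid basis into blocks whose entries are explicit products. Each block is conjugate, by an explicit diagonal matrix, to a tensor product of symmetric powers of $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$. Second, Theorem 3.2 gives the principal angles between any two isotypic subspaces, a criterion for their orthogonality, and the singular values of the isotypic projections. Third, Theorem 4.2 shows that, as $n\to\infty$, almost all of the $|R_n|$ nonzero singular values equal
$$n^{(1/2-2/\pi^2+o(1))\sqrt n}.$$
The constant comes from the overlap of two random horizontal strips added to one random Young diagram. Finally, Theorem 4.3 is a central limit theorem for the logarithms of the eigenvalues of the matrix that compares the two inner products.

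The closest earlier work known to us concerns characters. Liu and Zhu [11, 20] decompose $\mathbb CR_n$ under $S_n\times S_n$ in their study of orbit harmonics. The sizes of our blocks, and their symmetry in the rank, appear in [20, Lemmas 2.3, 3.1 and 3.2]. We determine the operator on each block, together with the metric information that characters do not record. Friedman and Hanlon [6] solved a signed relative of our problem by diagonalizing the Laplacian of the chessboard complex. Tensor products of $SL_2$-modules with bases indexed by interlacing partitions are familiar from the branching of classical groups [10, 14, 19]. Diaconis and Lindroth [5] prove limit theorems for a random element of $R_n$, and we use their results on its rank. Our treatment of random partitions follows the fermionic and contour integral methods of Okounkov [15, 16].

Section 2 reviews the two inner products. Section 3 contains the exact results and an example, Section 4 contains the limit theorems, and Section 5 lists open questions. Two longer arguments are placed in appendices. Appendix A proves the block form, and Appendix B proves the estimates on random partitions.

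## 2. Partial rankings and two inner products

The *rook monoid* $R_n$ consists of the injective partial functions on $\{1,\dots,n\}$, under composition. The rank $\operatorname{rk}(s)$ is the size of the domain of $s$, and there are $N_k=\binom nk^2k!$ elements of rank $k$. We write $t\le s$ when $s$ extends $t$.

The *natural inner product* $\langle\cdot,\cdot\rangle$ makes $R_n$ an orthonormal basis of $\mathbb CR_n$. Lengths, angles and adjoints in $\mathbb CR_n$ always refer to it. Define linear maps
$$Zs=\sum_{t\le s}t,\qquad Ds=\sum_{t\le s,\ \operatorname{rk}(t)=\operatorname{rk}(s)-1}t.$$
Then $Z=e^D$. The *groupoid basis* consists of the elements
$$\lfloor s\rfloor=Z^{-1}s=\sum_{t\le s}(-1)^{\operatorname{rk}(s)-\operatorname{rk}(t)}t,$$
and the *groupoid inner product* $\langle f,f'\rangle_g=\langle Zf,Zf'\rangle$ makes this basis orthonormal. The two inner products are compared by $G=Z^*Z$, whose entries are
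$$G(s,t)=\langle s,t\rangle_g=2^{\#\{i\,:\ s(i)\text{ and }t(i)\text{ are defined and equal}\}}.$$

The isotypic subspaces $V^\lambda$ of $\mathbb CR_n$ are indexed by the partitions $\lambda$ of $0,1,\dots,n$. Identify $S_k$ with the elements whose domain and range are $\{1,\dots,k\}$. For $\lambda\vdash k$, let $W^\lambda$ be the span of the elements $gfg'$, where $g,g'\in S_n$ and $f$ lies in the $\lambda$-isotypic subspace of $\mathbb CS_k$. The $W^\lambda$ are mutually orthogonal, and by [12, Appendix C],
$$V^\lambda=Z^{-1}W^\lambda.\tag{1}$$

**Definition 2.1.** Let $P_\lambda$ be the projection onto $V^\lambda$ along the other isotypic subspaces. The *amplification factors* of $R_n$ are the nonzero singular values of all the $P_\lambda$, counted with multiplicity.

There are $\sum_\lambda\dim V^\lambda=|R_n|$ amplification factors. They measure how much the isotypic projections can magnify a perturbation of the data. Each is at least $1$, and those exceeding $1$ are the cosecants of the acute principal angles between some $V^\lambda$ and the sum of the others. For a group algebra they would all equal $1$.

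## 3. Angles between isotypic subspaces

### 3.1. Preliminaries

Let $S^\lambda$ be the irreducible symmetric group module indexed by $\lambda$, and let $d_\lambda$ be its dimension. Write $\lambda'$ for the conjugate partition. We write $\lambda\prec\alpha$ if $\alpha/\lambda$ is a horizontal strip, that is, if $\alpha_{i+1}\le\lambda_i\le\alpha_i$ for all $i$.

The *content* of the box in row $i$ and column $j$ is $j-i$. The boxes of a horizontal strip have distinct contents, and two of these differ by $1$ only when the boxes are adjacent in a row. In sums and products we identify a horizontal strip with its set of contents. For disjoint finite sets $X,Y$ of integers, put
$$[X\mid Y]=\prod_{x\in X,\ y\in Y}\Bigl(1+\frac1{y-x}\Bigr).$$

For $\alpha,\beta\vdash n$, let $\Lambda(\alpha,\beta)=\{\lambda:\lambda\prec\alpha,\ \lambda\prec\beta\}$, and define
$$p_i=\max(\alpha_{i+1},\beta_{i+1}),\qquad q_i=\min(\alpha_i,\beta_i),\qquad M=\max(\alpha_1,\beta_1).$$
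Then $\Lambda(\alpha,\beta)$ is the product of the integer intervals $p_i\le\lambda_i\le q_i$. We consider only pairs for which it is nonempty. Since $q_{i+1}\le p_i$, the shape $q/p$ is a horizontal strip. Denote its row lengths by $m_i=q_i-p_i$ and its size by $h=\sum_i m_i$. All of its contents are less than $M$. Since $\alpha\cap\beta=q$ and $\alpha\cup\beta=(M,p_1,p_2,\dots)$, we have
$$|p|+|q|+M=2n.\tag{2}$$

### 3.2. The change of basis in block form

**Theorem 3.1.** *The space $\mathbb CR_n$ is an orthogonal direct sum of $Z$-invariant subspaces, called blocks, with $d_\alpha d_\beta$ blocks of each type $(\alpha,\beta)$. A block of type $(\alpha,\beta)$ has an orthonormal basis $\{v_\lambda:\lambda\in\Lambda(\alpha,\beta)\}$, with $v_\lambda\in W^\lambda$, for which the following hold.*

*(a) We have $Zv_\lambda=\sum_{p\subseteq\mu\subseteq\lambda}Z_{\mu\lambda}v_\mu$, where $Z_{\mu\lambda}>0$ and*
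$$Z_{\mu\lambda}^2=[\mu/p\mid\lambda/\mu]\,[\lambda/\mu\mid q/\lambda]\prod_{x\in\lambda/\mu}(M-x).\tag{3}$$

*(b) The block carries a representation $\rho$ of $GL_2(\mathbb C)$, unitarily equivalent to $\bigotimes_i\operatorname{Sym}^{m_i}(\mathbb C^2)$, in which $\rho(\operatorname{diag}(1,t))v_\lambda=t^{|\lambda/p|}v_\lambda$. On the block,*
$$Z=\Omega^{-1/2}\,\rho\begin{pmatrix}1&1\\0&1\end{pmatrix}\Omega^{1/2},$$
*where $\Omega v_\lambda=\Omega_\lambda v_\lambda$ and $\Omega_\lambda=\prod_{x\in\lambda/p}(M-x)$.*

The proof is in Appendix A. We set $Z_{\mu\lambda}=0$ when $\mu\not\subseteq\lambda$.

### 3.3. Principal angles and amplification factors

In a block, the matrix of $G$ is $G_{\lambda\mu}=\sum_\nu Z_{\nu\lambda}Z_{\nu\mu}$.

**Theorem 3.2.** *Let $\lambda\ne\mu$ be partitions of size at most $n$.*

*(a) Each pair $(\alpha,\beta)$ with $\lambda,\mu\in\Lambda(\alpha,\beta)$ contributes $d_\alpha d_\beta$ principal angles between $V^\lambda$ and $V^\mu$, all with cosine*
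$$\frac{G_{\lambda\mu}}{\sqrt{G_{\lambda\lambda}G_{\mu\mu}}}>0.$$
*All remaining principal angles are right angles.*

*(b) The subspaces $V^\lambda$ and $V^\mu$ fail to be orthogonal if and only if $|\lambda\cup\mu|\le n$ and $|\lambda'_j-\mu'_j|\le1$ for every $j$.*

*(c) Each pair $(\alpha,\beta)$ with $\lambda\in\Lambda(\alpha,\beta)$ contributes $d_\alpha d_\beta$ singular values of $P_\lambda$, all equal to*
$$\kappa(\alpha,\lambda,\beta)=\Bigl(\sum_\nu Z_{\nu\lambda}^2\Bigr)^{1/2}\Bigl(\sum_\nu Z_{\lambda\nu}^2\Bigr)^{1/2}.$$
*These are all of its nonzero singular values, and*
$$e^{-4h}\,\Omega_q^{1/2}\le\kappa(\alpha,\lambda,\beta)\le4^h\,\Omega_q^{1/2}.\tag{4}$$

*Proof.* By (1), $V^\lambda$ is an orthogonal sum of lines, one in each block whose index set contains $\lambda$. That line is spanned by
$$Z^{-1}v_\lambda=\sum_\nu(-1)^{|\lambda|-|\nu|}Z_{\nu\lambda}v_\nu.$$
Thus $|\langle Z^{-1}v_\lambda,Z^{-1}v_\mu\rangle|=G_{\lambda\mu}\ge Z_{p\lambda}Z_{p\mu}>0$. Distinct blocks are orthogonal, so (a) follows.

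By (a), orthogonality fails exactly when some $\alpha\vdash n$ satisfies $\lambda\prec\alpha$ and $\mu\prec\alpha$. Such an $\alpha$ forces the conditions in (b). Conversely, under those conditions we obtain $\alpha$ by lengthening the first row of $\lambda\cup\mu$.

On a block containing $v_\lambda$, the map $P_\lambda$ is $f\mapsto\langle f,Z^*v_\lambda\rangle Z^{-1}v_\lambda$, and on the other blocks it vanishes. This gives the formula for $\kappa$.

Put $B=\rho\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$, so that $\|B\|\le2^h$. Every factor $M-x$ is at least $1$. Hence the two sums defining $\kappa$ are at most $\Omega_\lambda\|B\|^2$ and $(\Omega_q/\Omega_\lambda)\|B\|^2$, which proves the upper bound in (4).

For the lower bound, put $X=\lambda/p$ and $Y=q/\lambda$. By (3),
$$\kappa\ge Z_{p\lambda}Z_{\lambda q}=\Omega_q^{1/2}\,[X\mid Y].$$
For $x\in X$ and $y\in Y$ we have $y-x\notin\{0,-1\}$. We use $\log(1+t)\ge t-t^2$ for $t\ge-1/2$, together with Hilbert's inequality $\bigl|\sum_{x\ne y}a_xb_y/(y-x)\bigr|\le\pi\|a\|_2\|b\|_2$ [7]. They give
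$$\log[X\mid Y]\ge-\pi\sqrt{|X||Y|}-\frac{\pi^2}{3}\min(|X|,|Y|)\ge-4h.\qquad\square$$

### 3.4. An example

Table 1 lists the squares of the $34$ amplification factors for three candidates.

**Table 1.** Blocks and amplification factors for $R_3$.

| Type $(\alpha,\beta)$ | Number of blocks | $\lambda$ | $\kappa^2$ |
|---|---|---|---|
| $(3),(3)$ | 1 | $\emptyset,\ (1),\ (2),\ (3)$ | $34,\ 150,\ 108,\ 16$ |
| $(3),(2,1)$, either order | 4 | $(1),\ (2)$ | $3,\ 3$ |
| $(2,1),(2,1)$ | 4 | $(1),\ (2),\ (1,1),\ (2,1)$ | $9,\ 15/4,\ 55/4,\ 7$ |
| $(2,1),(1,1,1)$, either order | 4 | $(1,1)$ | $1$ |
| $(1,1,1),(1,1,1)$ | 1 | $(1,1),\ (1,1,1)$ | $4,\ 4$ |

As a check on (3), the five rows contribute $54+16+60+4+5=139$ to the trace of $G$. This agrees with $\sum_s2^{\operatorname{rk}(s)}=1+18+72+48$.

For general $n$, the block of type $((n),(n))$ consists of the functions that depend only on rank. In it, $Z_{(j)(k)}=\binom kj\sqrt{N_k/N_j}$. In particular, $V^\emptyset$ makes the angle $\arctan(1/n)$ with $V^{(1)}$, and $\|P_\emptyset\|=\sqrt{|R_n|}$. If $k/n\to a$, then $Z_{(j)(k)}/Z_{\emptyset(k)}\to a^j/\sqrt{j!}$. If also $l/n\to b$, dominated convergence shows that the cosine of the angle between $V^{(k)}$ and $V^{(l)}$ in this block tends to $e^{-(a-b)^2/2}$.

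In every block $h\le n$ and $M-x\le2n$. So (4) and the value of $\|P_\emptyset\|$ show that the largest amplification factor is $n^{n/2}e^{O(n)}$. We now turn to the typical one.

## 4. Entanglement for large $n$

### 4.1. A random block

Put $\theta=\sqrt n$. Choose one of the $|R_n|$ basis vectors in Theorem 3.1 uniformly at random. This produces a triple $(\alpha,\lambda,\beta)$ with law
$$\mathbb P(\alpha,\lambda,\beta)=d_\alpha d_\beta/|R_n|,\qquad\lambda\in\Lambda(\alpha,\beta).$$
A partition $\lambda\vdash k$ has probability $\dim W^\lambda/|R_n|=\binom nk^2d_\lambda^2/|R_n|$. Hence $\lambda$ and $\lambda'$ have the same law, and $|\lambda|$ is distributed as the rank of a uniform element of $R_n$. Put $r=n-|\lambda|$. By [5, Theorem 1.2 and Proposition 3.1],
$$\mathbb Er=\theta+O(1),\qquad\operatorname{Var}r=\frac\theta2+O(1),\qquad\frac{r-\theta}{\sqrt\theta}\Rightarrow N(0,\tfrac12).\tag{5}$$

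Given $(\alpha,\beta)$, the $\lambda_i$ are independent and uniform on the integer intervals $[p_i,q_i]$. Thus $|\lambda/p|$ and $|q/\lambda|$ have the same law. By (2),
$$|\lambda/p|-|q/\lambda|=M-2r,\qquad\text{and so}\qquad\mathbb EM=2\theta+O(1).\tag{6}$$

Put $\theta_0=\theta/\log^6\theta$. Call a row of $q/p$ an *edge row* if it contains a content greater than $2\theta-\theta_0$. The following proposition is proved in Appendix B.

**Proposition 4.1.** *Let $n\to\infty$.*

*(a) With probability tending to $1$, we have $|M-2\theta|\le\theta^{2/5}$, and every content $x$ of $q/p$ satisfies $|x|\le2\theta+\theta^{2/5}$.*

*(b) There is a constant $C$ such that, with probability tending to $1$, the sum of $m_i^2$ over the edge rows is at most $C\theta/\log\theta$.*

*(c) $|q/\lambda|/\theta\to1-4/\pi^2$ in probability.*

### 4.2. The typical amplification factor

**Theorem 4.2.** *Fix $\epsilon>0$. As $n\to\infty$, all but $o(|R_n|)$ of the $|R_n|$ amplification factors $\kappa$ satisfy*
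$$\left|\frac{\log\kappa}{\sqrt n\,\log n}-\Bigl(\frac12-\frac2{\pi^2}\Bigr)\right|<\epsilon.$$

*Proof.* A uniformly chosen amplification factor has the law of $\kappa(\alpha,\lambda,\beta)$. We have $h=|\lambda/p|+|q/\lambda|$, and the two terms have the same law. So Proposition 4.1(c) gives $h/\theta\to2-8/\pi^2$ in probability.

The number $\Omega_q$ is a product of $h$ distinct positive integers. By Proposition 4.1(a), with probability tending to $1$ they are all at most $5\theta$, so that $h!\le\Omega_q\le(5\theta)^h$. By (4), with probability tending to $1$,
$$\log\kappa=\tfrac12h\log\theta+O(\theta)=\tfrac14h\log n+O(\sqrt n).\qquad\square$$

### 4.3. Comparing the two inner products

**Theorem 4.3.** *Let $\eta_n$ be chosen uniformly from the $|R_n|$ eigenvalues of $G$, counted with multiplicity. As $n\to\infty$,*
$$\frac{\log\eta_n}{n^{1/4}\log n}$$
*converges in distribution to the normal law with mean $0$ and variance $1/2$.*

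*Proof.* In a block of type $(\alpha,\beta)$, put $g(x)=\log((M-x)/\theta)$. Let $L_\lambda$ be $\sum_{x\in\lambda/p}g(x)$ minus its average over $\Lambda(\alpha,\beta)$, and let $L$ be the diagonal operator with these entries. Then $\Omega$ is a positive multiple of $\rho(\operatorname{diag}(1,\theta))e^L$. By Theorem 3.1(b),
$$Z=e^{-L/2}\,\rho\begin{pmatrix}1&\sqrt\theta\\0&1\end{pmatrix}e^{L/2}.$$
The $2\times2$ matrix has singular values $a^{\pm1}$, where $a-a^{-1}=\sqrt\theta$ and hence $\log a=\frac14\log n+o(1)$. Since $\rho$ is unitary on $U(2)$, the singular values of the middle factor are $a^{|\lambda/p|-|q/\lambda|}=a^{M-2r}$, as $\lambda$ ranges over $\Lambda(\alpha,\beta)$.

Write $s(A)$ for the decreasing list of singular values of an invertible matrix $A$. The Gel'fand–Naimark theorem [1, Theorem III.4.5] says that $\log s(AA')-\log s(A')$ is majorized by $\log s(A)$. In particular, its Euclidean norm is at most that of $\log s(A)$. Taking adjoints gives the same bound for multiplication on the right. We can therefore label the singular values of $Z$ on the block as $s_\lambda$ in such a way that
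$$\mathbb E\bigl[(\log s_\lambda-(M-2r)\log a)^2\bigm|\alpha,\beta\bigr]\le\mathbb E[L_\lambda^2\mid\alpha,\beta]\le\sum_{i:\,m_i>0}m_i^2\max_{x\text{ in row }i}g(x)^2.\tag{7}$$
The second inequality uses the conditional independence of the $\lambda_i$.

On the event in Proposition 4.1(a), we have $|g|\le\log\theta$ on every row and $|g|=O(\log\log\theta)$ on the rows that are not edge rows. Also, $\lambda_i$ has conditional variance $m_i(m_i+2)/12$, so
$$\mathbb E\sum_im_i^2\le12\operatorname{Var}r=O(\theta).$$
Together with Proposition 4.1(b) and Markov's inequality, this shows that the right side of (7) is $O(\theta\log\theta)$ with probability tending to $1$. By the conditional Chebyshev inequality,
$$\frac{\log s_\lambda-(M-2r)\log a}{\sqrt\theta\,\log\theta}\to0\quad\text{in probability}.$$

Now $\eta_n$ has the law of $s_\lambda^2$. So the variable in the theorem has the same limit law as $(M/2-r)/\sqrt\theta$. By Proposition 4.1(a) and (5), that law is $N(0,\frac12)$. $\square$

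## 5. Concluding remarks and open questions

These results give quantitative support to the choice of inner product in [12]. Under the natural inner product, large amplification is not confined to a few exceptional blocks: almost every amplification factor grows faster than any power of $n$. Nor can the two inner products be reconciled by rescaling. By Theorem 4.3, for any $c_n>0$ and any fixed $K$, only a vanishing fraction of the eigenvalues of $G$ lie between $c_n$ and $n^Kc_n$.

We leave several questions open. Is $\arctan(1/n)$ the smallest angle between two distinct isotypic subspaces? What is the next term in Theorem 4.2? Is there an analogue of Theorem 3.1 for the inverse monoid of partial linear isomorphisms of a finite vector space?

## Appendix A. The block form of the change of basis

We recall Young's orthogonal form [3, 8]. The skew module $S^{\nu/\mu}$ has an orthonormal basis $e_T$ indexed by the standard tableaux of shape $\nu/\mu$. Let $c_i$ be the content of the box of $T$ containing $i$, and put $\delta=c_{i+1}-c_i$. Then
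$$(i\ \,i{+}1)\,e_T=\delta^{-1}e_T+\sqrt{1-\delta^{-2}}\,e_{T'},$$
where $T'$ is $T$ with $i$ and $i+1$ exchanged. Cutting the tableaux after a fixed entry identifies the restriction to a two-factor Young subgroup with $\bigoplus_\lambda S^{\lambda/\mu}\otimes S^{\nu/\lambda}$. By Pieri's rule, the fixed space of $S^{\nu/\mu}$ is a line if $\mu\prec\nu$, and is zero otherwise.

The following description of the fixed vector is a standard consequence.

**Lemma A.1.** *Let $\nu/\mu$ be a horizontal strip with $m$ boxes. Then*
$$\xi_{\nu/\mu}=\sum_T\sqrt{\operatorname{wt}(T)}\,e_T,\qquad\operatorname{wt}(T)=\frac1{m!}\prod_{i<j}\Bigl(1+\frac1{c_j-c_i}\Bigr),$$
*is a fixed unit vector. For $\mu\subseteq\lambda\subseteq\nu$, its component in $S^{\lambda/\mu}\otimes S^{\nu/\lambda}$ is*
$$\binom m{|\lambda/\mu|}^{-1/2}[\lambda/\mu\mid\nu/\lambda]^{1/2}\;\xi_{\lambda/\mu}\otimes\xi_{\nu/\lambda},$$
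*and the coefficient is positive.*

*Proof.* In a standard tableau, $c_j-c_i\ne-1$ for $i<j$, so the weights are positive. When $T'$ is standard, $\operatorname{wt}(T')/\operatorname{wt}(T)=(1-\delta^{-1})/(1+\delta^{-1})$. When it is not, $\delta=1$. This gives invariance under each adjacent transposition.

A nonstandard ordering of the boxes has weight $0$, so we may sum the weights over all $m!$ orderings. The antisymmetrization of $\prod_{i<j}(c_j-c_i+1)$ is $m!\prod_{i<j}(c_j-c_i)$, because terms of lower degree antisymmetrize to zero. Hence the weights sum to $1$. The last assertion follows by splitting the product that defines $\operatorname{wt}(T)$. $\square$

*Proof of Theorem 3.1.* **Step 1: the blocks.** For $\lambda\prec\alpha$, define the isometry $\iota^\alpha_\lambda:S^\lambda\to S^\alpha$ by $v\mapsto v\otimes\xi_{\alpha/\lambda}$. Consider the functions $\Phi:R_n\to\operatorname{Hom}(S^\beta,S^\alpha)$ that satisfy $\Phi(gsg')=g\Phi(s)g'$ for all $g,g'\in S_n$. Give them the inner product $\sum_s\operatorname{tr}\Phi(s)\Psi(s)^*$.

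Such a function is determined by its values at the partial identities $1_k$ on $\{1,\dots,k\}$. The value at $1_k$ can be any $S_k$-map between the $S_{n-k}$-fixed spaces of $S^\beta$ and $S^\alpha$, extended by zero on the orthogonal complement. By Pieri's rule and Schur's lemma, these functions have an orthonormal basis $\{\Phi^\lambda:\lambda\in\Lambda(\alpha,\beta)\}$, where $\Phi^\lambda$ is supported in rank $k=|\lambda|$ and
$$\Phi^\lambda(1_k)=(N_kd_\lambda)^{-1/2}\,\iota^\alpha_\lambda(\iota^\beta_\lambda)^*.$$

For each of the $d_\alpha d_\beta$ matrix positions $(T,U)$, put
$$v_\lambda=\sqrt{d_\alpha d_\beta}\,\sum_s\Phi^\lambda(s)_{TU}\,s.$$
By Schur orthogonality and Frobenius reciprocity, these vectors form an orthonormal basis of $\mathbb CR_n$ as $\alpha,\beta,T,U,\lambda$ vary. On $S_k$ the entries of $\Phi^\lambda$ are matrix coefficients of $S^\lambda$, so equivariance gives $v_\lambda\in W^\lambda$. A block is the span of the $v_\lambda$ for fixed $\alpha,\beta,T,U$. Since $Z$ commutes with $S_n\times S_n$, it preserves each block, and its matrix does not depend on $(T,U)$.

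**Step 2: the entries of $D$.** Let $\lambda,\mu\in\Lambda(\alpha,\beta)$ have sizes $k$ and $k-1$. The group $S_n\times S_n$ is transitive on the $kN_k$ pairs $t\le s$ with ranks $k-1$ and $k$. Hence
$$D_{\mu\lambda}=kN_k\operatorname{tr}\bigl(\Phi^\lambda(1_k)^*\Phi^\mu(1_{k-1})\bigr).$$
The map $(\iota^\alpha_\lambda)^*\iota^\alpha_\mu$ vanishes unless $\mu\subset\lambda$. In that case Lemma A.1 shows that it equals $(n-k+1)^{-1/2}[\lambda/\mu\mid\alpha/\lambda]^{1/2}\iota^\lambda_\mu$. The same holds for $\beta$. Since $N_k/N_{k-1}=(n-k+1)^2/k$, for $\mu\subset\lambda$ we obtain $D_{\mu\lambda}>0$ and
$$D_{\mu\lambda}^2=\frac{kd_\mu}{d_\lambda}[\lambda/\mu\mid\alpha/\lambda]\,[\lambda/\mu\mid\beta/\lambda]=\frac{kd_\mu}{d_\lambda}[\lambda/\mu\mid\gamma/\lambda]\,[\lambda/\mu\mid q/\lambda],$$
where $\gamma=\alpha\cup\beta=(M,p_1,p_2,\dots)$.

Put $l_j=\lambda_j-j$ and $N=n+1$. Suppose the box $\lambda/\mu$ lies in row $i$, so that its content is $x=l_i$. Frobenius's dimension formula, and telescoping along the rows of $\gamma/\lambda$, give
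$$\frac{kd_\mu}{d_\lambda}=(x+N)\prod_{j\le N,\ j\ne i}\frac{l_j+1-x}{l_j-x},\qquad[\lambda/\mu\mid\gamma/\lambda]=\prod_{j\le N}\frac{\gamma_j-j+1-x}{l_j+1-x}.$$
No denominator vanishes, because the box is removable. As $l_N=-N$, the product of these two expressions is
$$(M-x)\,\frac{\prod_{j<N}(x-p_j+j)}{\prod_{j<N,\ j\ne i}(x-l_j)}=(M-x)\,[\mu/p\mid\lambda/\mu].$$
The last equality comes from telescoping along the rows of $\mu/p$. Therefore
$$D_{\mu\lambda}^2=(M-x)\,[\mu/p\mid\lambda/\mu]\,[\lambda/\mu\mid q/\lambda].\tag{8}$$

**Step 3: the action of $GL_2$.** Let $\mathcal U=\bigl((\mathbb C^2)^{\otimes h}\otimes S^{q/p}\bigr)^{S_h}$, and let $\rho$ be the action of $GL_2(\mathbb C)$ on the first factor. Since $q/p$ is a horizontal strip, $S^{q/p}$ is induced from the trivial module of $\prod_iS_{m_i}$. Thus $\mathcal U$ is unitarily equivalent to $\bigotimes_i\operatorname{Sym}^{m_i}(\mathbb C^2)$.

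View $\mathcal U$ as the space of equivariant functions from the subsets of $\{1,\dots,h\}$ to $S^{q/p}$, where a subset records the tensor factors that hold the second basis vector of $\mathbb C^2$. As in Step 1, $\mathcal U$ has an orthonormal basis $\{\Psi^\lambda:\lambda\in\Lambda(\alpha,\beta)\}$. Here $\Psi^\lambda$ is supported on the subsets of size $a=|\lambda/p|$, and
$$\Psi^\lambda(\{1,\dots,a\})=\binom ha^{-1/2}\xi_{\lambda/p}\otimes\xi_{q/\lambda}.$$
We identify $\Psi^\lambda$ with $v_\lambda$.

The operator $B=\rho\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ is induced by the map sending a set to the sum of its subsets. Let $b=|\mu/p|\le a$. The group $S_h$ is transitive on the $\binom ha\binom ab=\binom hb\binom{h-b}{a-b}$ nested pairs of sets of sizes $b$ and $a$. The inner product of $\xi_{\lambda/p}\otimes\xi_{q/\lambda}$ with $\xi_{\mu/p}\otimes\xi_{q/\mu}$ vanishes unless $\mu\subseteq\lambda$. In that case Lemma A.1, applied to $\xi_{\lambda/p}$ and to $\xi_{q/\mu}$, shows that it equals
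$$\binom ab^{-1/2}\binom{h-b}{a-b}^{-1/2}[\mu/p\mid\lambda/\mu]^{1/2}\,[\lambda/\mu\mid q/\lambda]^{1/2}.$$
All the binomial coefficients cancel, leaving
$$B_{\mu\lambda}=[\mu/p\mid\lambda/\mu]^{1/2}\,[\lambda/\mu\mid q/\lambda]^{1/2}.\tag{9}$$

Finally, $B=e^F$, where $F$ is the part of $B$ that lowers size by one. Equations (8) and (9) give $D=\Omega^{-1/2}F\Omega^{1/2}$. Exponentiating proves (b), and (9) then gives (a). $\square$

## Appendix B. Two horizontal strips on a random partition

In this appendix we prove Proposition 4.1.

### B.1. Poissonization

For every partition $\lambda$, put $\omega_\lambda=e^{-\theta^2/2}\theta^{|\lambda|}d_\lambda/|\lambda|!$. Then $\sum_\lambda\omega_\lambda^2=1$, and Pieri's rule gives
$$\sum_{\alpha\succ\lambda,\ |\alpha/\lambda|=j}\omega_\alpha=\frac{\theta^j}{j!}\,\omega_\lambda.\tag{10}$$
On triples $\alpha\succ\lambda\prec\beta$ of arbitrary sizes, define $\widetilde{\mathbb P}(\alpha,\lambda,\beta)=e^{-2\theta}\omega_\alpha\omega_\beta$, and continue to write $q=\alpha\cap\beta$. By (10), $\lambda$ has law $\omega_\lambda^2$. Moreover $|\lambda|$, $|\alpha/\lambda|$ and $|\beta/\lambda|$ are independent Poisson variables with means $\theta^2$, $\theta$ and $\theta$.

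Conditioning on $|\alpha|=|\beta|=n$ recovers $\mathbb P$. By Stirling's formula, for each $j$ with $|j-\theta|\le\sqrt\theta$, these three variables equal $(n-j,j,j)$ with probability at least $c\theta^{-2}$, for an absolute constant $c>0$. Hence every event $\mathcal E$ satisfies
$$\mathbb P(\mathcal E)\le C\theta^{3/2}\,\widetilde{\mathbb P}(\mathcal E).\tag{11}$$

We use the infinite wedge space [15, 16]. It has an orthonormal basis $|\lambda\rangle=\underline{l_1}\wedge\underline{l_2}\wedge\cdots$, where the integers $l_i=\lambda_i-i$ are called *particles*. Let $\psi_x$ be exterior multiplication by $\underline x$. These operators and their adjoints anticommute, except that $\psi_x\psi_x^*+\psi_x^*\psi_x=1$. Put $\omega=\sum_\lambda\omega_\lambda|\lambda\rangle$, and write $\langle A\rangle=\langle A\omega,\omega\rangle$.

We need the following facts from [15, 16]. The value of $\langle\cdot\rangle$ on a product of $\psi$'s and $\psi^*$'s is given by Wick's rule: it is the signed sum, over all pairings of the factors, of the product of the values on the pairs. These values are $\langle\psi_x\psi_y\rangle=\langle\psi_x^*\psi_y^*\rangle=0$ and
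$$\langle\psi_x^*\psi_y\rangle=\delta_{xy}-\langle\psi_y\psi_x^*\rangle=Q(x,y):=\sum_{m\ge0}J_{x-m}(2\theta)J_{y-m}(2\theta).$$
The Bessel functions here are defined by $e^{\theta(z-1/z)}=\sum_mJ_m(2\theta)z^m$. In particular, the particles form a determinantal process whose kernel is the orthogonal projection $K=1-Q$. This is the discrete Bessel kernel of [2, 9].

### B.2. The edge

*Proof of Proposition 4.1(a) and (b).* We first show that, uniformly for integers $|x|\le2\theta$,
$$K(x,x)=\frac1\pi\arccos\frac x{2\theta}+O(\theta^{-1/3}).\tag{12}$$
The left side is $\sum_{m>x}J_m(2\theta)^2$. By Neumann's addition formula, this is the tail of a probability law with characteristic function $f_1(t)=J_0(4\theta\sin(t/2))$. The main term on the right is the tail of the arcsine law on $[-2\theta,2\theta]$, whose characteristic function is $f_2(t)=J_0(2\theta t)$.

Esseen's inequality [17, Chapter V, Theorem 1] bounds the difference by a constant times
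$$\int_0^T|f_1(t)-f_2(t)|\,\frac{dt}t+\sup_x\bigl(F_2(x+1/T)-F_2(x)\bigr),$$
where $F_2$ is the arcsine distribution function. Since $J_0'(u)=O(u^{-1/2})$, for $T\le1$ this is $O(\theta^{1/2}T^{5/2}+(\theta T)^{-1/2})$. Taking $T=\theta^{-1/3}$ proves (12). It follows that $K(x,x)\ge c\sqrt{(2\theta-x)/\theta}$ for $\theta\le x\le2\theta-C_0\theta^{1/3}$, with suitable positive constants $c$ and $C_0$.

Call an interval $I$ of integers in $[\theta,2\theta]$ *void* if it contains no particle. Under $\widetilde{\mathbb P}$, this has probability
$$\det(1-K|_I)\le\exp\Bigl(-\sum_{x\in I}K(x,x)\Bigr).$$
By a union bound and (11), outside an event of $\mathbb P$-probability $O(\theta^{-2})$, every void interval satisfies $\sum_{x\in I}K(x,x)\le\log^2\theta$. Suppose this holds.

For a void interval $I$, put $y=2\theta+1-\min I$, so that $|I|\le y$. We claim that $|I|\le C\sqrt{\theta/y}\,\log^2\theta$. If $y\ge3C_0\theta^{1/3}$, this follows by applying the lower bound for $K(x,x)$ on the left half of $I$. Otherwise it follows from $|I|\le y$. Consequently, for large $n$,
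$$|I|\le\theta^{3/8},\qquad|I|^2\le\sum_{x\in I}\ell(x),\qquad\text{where }\ \ell(x)=\frac{C\sqrt\theta\,\log^2\theta}{\sqrt{2\theta+1-x}}.\tag{13}$$

There is no particle to the right of $l_1$. So (13) gives $M\ge\lambda_1\ge2\theta-\theta^{3/8}$ outside the exceptional event. By (6),
$$\mathbb E|M-2\theta|=\mathbb E(M-2\theta)+2\,\mathbb E\max(2\theta-M,0)=O(\theta^{3/8}).$$
Markov's inequality now proves the bound on $M$. The contents of $q/p$ lie in $[-\lambda_1',M-1]$, and $\lambda_1'$ has the same law as $\lambda_1\le M$. This proves (a).

The intervals $[p_i-i,q_i-i]$ are disjoint, and the $i$th contains $l_i$. Hence the contents of a row of $q/p$ include at most one particle. The part of that row in $[\theta,2\theta]$ therefore consists of at most two void intervals and one point. By (13), its length is at most $2\theta^{3/8}+1$, and its squared length is at most three times the sum of $\ell(x)$ over it. In particular, every edge row lies to the right of $2\theta-2\theta_0$. On the event in (a), at most $\theta^{2/5}$ contents exceed $2\theta$. Thus
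$$\sum_{\text{edge rows}}m_i^2\le2\theta^{4/5}+6\sum_{2\theta-2\theta_0\le x\le2\theta}\ell(x)=O\bigl(\sqrt{\theta\theta_0}\,\log^2\theta\bigr)=O(\theta/\log\theta).\qquad\square$$

### B.3. The overlap of the two strips

Let $\chi_x$ be the indicator that $q/\lambda$ has a box of content $x$. If $\alpha/\lambda$ has a box of content $x$, it is the first box outside $\lambda$ on that diagonal, and the same holds for $\beta/\lambda$. So $\chi_x=1$ exactly when both strips have a box of content $x$.

Put $\sigma_x=\sum_{y<x}\psi_y$ and $A_x=\psi_x\sigma_x^*$.

**Lemma B.1.** *For integers $x_1>\dots>x_k$,*
$$\widetilde{\mathbb E}[\chi_{x_1}\cdots\chi_{x_k}]=\langle A_{x_1}\cdots A_{x_k}A_{x_k}^*\cdots A_{x_1}^*\rangle.$$

*Proof.* The operator $b_x=\psi_x\psi_{x-1}^*$ adds a box of content $x$ when this is possible, and gives $0$ otherwise. Adding boxes in increasing order of content produces exactly the horizontal strips. Thus
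$$\Gamma=\cdots(1+b_1)(1+b_0)(1+b_{-1})\cdots$$
sends $|\lambda\rangle$ to $\sum_{\alpha\succ\lambda}|\alpha\rangle$. Let $\Gamma'$ be obtained by replacing the factor $1+b_x$ by $b_x=(1+b_x)b_x$ for each $x\in\{x_1,\dots,x_k\}$. This retains only the strips that contain all of $x_1,\dots,x_k$. The expectation in the lemma is therefore $e^{-2\theta}\|(\Gamma')^*\omega\|^2$.

The operator $\psi_x$ commutes with $b_y$ for $y\le x$. The operator $\psi_y^*$ commutes with $b_z$ for $z\ne y$, and
$$\psi_y^*(1+b_y)=(1+b_y)(\psi_y^*+\psi_{y-1}^*).$$
Moving $b_x$ to the right past $(1+b_{x-1})(1+b_{x-2})\cdots$ therefore turns it into $A_x$. Doing this for $x_k,\dots,x_1$ in turn gives $\Gamma'=\Gamma A_{x_1}\cdots A_{x_k}$. By (10), $\Gamma^*\omega=e^\theta\omega$, and the formula follows.

As for convergence, each matrix entry in these operator identities is a finite sum. The resulting series applied to $\omega$ converge absolutely in norm. Indeed, $\psi_y\psi_x^*$ has norm at most $1$ and lowers size by $x-y$, while the part of $\omega$ of size $m$ has norm at most $\theta^m/\sqrt{m!}$. $\square$

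Define
$$Q_{00}(x,y)=\langle\psi_x^*\psi_y\rangle,\qquad Q_{10}(x,y)=Q_{01}(y,x)=\langle\sigma_x^*\psi_y\rangle,\qquad Q_{11}(x,y)=\langle\sigma_x^*\sigma_y\rangle.$$
Fix $\delta\in(0,\pi/2)$, and let $\mathcal B$ be the set of integers $x$ with $|x|\le2\theta\cos\delta$. Constants below may depend on $\delta$.

**Lemma B.2.** *Uniformly for $x,y\in\mathcal B$ and $i,j\in\{0,1\}$,*
$$Q_{ij}(x,y)=O\bigl((1+|x-y|)^{-1}+\theta^{-1/2}\bigr).$$
*If $x=2\theta\cos\phi\in\mathcal B$ with $0<\phi<\pi$, then, up to uniform errors $O(\theta^{-1/2})$,*
$$Q_{00}(x,x)=1-\frac\phi\pi,\qquad Q_{10}(x,x)=-\frac{\pi-\phi}{2\pi},\qquad Q_{11}(x,x)=\frac{\cot(\phi/2)}{2\pi}.$$

*Proof.* Put $E_x(z)=e^{\theta(z-1/z)}z^{-x}$. Cauchy's formula and summation of geometric series give
$$Q_{ij}(x,y)=\frac1{(2\pi\mathrm i)^2}\iint_{|z|<1<|w|}\frac{E_x(z)}{E_y(w)}\Bigl(\frac z{1-z}\Bigr)^i\Bigl(\frac1{w-1}\Bigr)^j\frac{dz\,dw}{z(w-z)},$$
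where the contours are circles about the origin. Write $x=2\theta\cos\phi$ and $y=2\theta\cos\phi'$, with $\phi,\phi'\in[\delta,\pi-\delta]$. Deform the contours to
$$z(t)=e^{\mathrm it-(\cos t-\cos\phi)/2},\qquad w(u)=e^{\mathrm iu+(\cos u-\cos\phi')/2},\qquad t,u\in[-\pi,\pi].$$
The point $1$ remains outside the first contour and inside the second, at a distance from both that is bounded below.

Define $t_0\in[\delta,\pi-\delta]$ by $2\cos t_0=\cos\phi+\cos\phi'$. The contours cross at $\zeta=z(t_0)$ and $\bar\zeta$, and $\log|\zeta|=(x-y)/(8\theta)$. The point $z(t)$ lies outside the $w$-contour exactly when $|t|>t_0$. So the pole at $w=z$ contributes
$$\frac1{2\pi\mathrm i}\int_\zeta^{\bar\zeta}z^{y-x}\Bigl(\frac z{1-z}\Bigr)^i\Bigl(\frac1{z-1}\Bigr)^j\frac{dz}z.\tag{14}$$
We may take this integral along the arc of $|z|=|\zeta|$ that meets the negative real axis.

We claim that the double integral over the new contours is $O(\theta^{-1/2})$. With $\tau=-(\cos t-\cos\phi)/2$, we have $|\tau|\le1$ and $|\sinh\tau-\tau|\le\tau^2/5$. Hence
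$$\log|E_x(z(t))|=2\theta(\sinh\tau\cos t-\tau\cos\phi)\le-\tfrac12\theta(\cos t-\cos\phi)^2\le-c\theta(|t|-\phi)^2.$$
In the same way, $\log|E_y(w(u))|\ge c\theta(|u|-\phi')^2$. So $|E_x/E_y|$ is at most $1$, and its integral in $(t,u)$ is $O(\theta^{-1})$.

Measure distances modulo $2\pi$. Then $|z(t)-w(u)|$ is comparable to $|t-u|+|\cos t+\cos u-2\cos t_0|$, which is at least a constant times the distance from $(t,u)$ to $\{\pm(t_0,t_0)\}$. The discs of radius $\theta^{-1/2}$ about these two points therefore contribute $O(\theta^{-1/2})$. The remainder contributes $O(\theta^{1/2}\cdot\theta^{-1})$. This proves the claim.

Since $|\zeta|^{y-x}\le1$, the integral (14) is bounded. For $x\ne y$, one integration by parts shows that it is $O(|x-y|^{-1})$. For $x=y$, the arc is $z=e^{\mathrm it}$ with $\phi\le t\le2\pi-\phi$. The three stated values then follow from
$$\operatorname{Re}\frac z{1-z}=-\frac12,\qquad-\frac z{(1-z)^2}=\frac1{4\sin^2(t/2)}.\qquad\square$$

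*Proof of Proposition 4.1(c).* Put $X=\sum_{x\in\mathcal B}\chi_x$. By Lemma B.1 and Wick's rule,
$$\widetilde{\mathbb E}\chi_x=\langle\psi_x\sigma_x^*\sigma_x\psi_x^*\rangle=Q_{10}(x,x)^2+\bigl(1-Q_{00}(x,x)\bigr)Q_{11}(x,x).$$
Lemma B.2 then gives
$$\frac{\widetilde{\mathbb E}X}\theta\longrightarrow c_\delta:=\int_\delta^{\pi-\delta}\Bigl(\frac{(\pi-\phi)^2}{4\pi^2}+\frac{\phi\cot(\phi/2)}{2\pi^2}\Bigr)2\sin\phi\,d\phi.$$
We have $\int_0^\pi(\pi-\phi)^2\sin\phi\,d\phi=\pi^2-4$ and $\int_0^\pi\phi(1+\cos\phi)\,d\phi=(\pi^2-4)/2$. Thus $c_\delta\to1-4/\pi^2$ as $\delta\to0$.

To pass from $\widetilde{\mathbb P}$ to $\mathbb P$, we prove that
$$\widetilde{\mathbb E}(X-\widetilde{\mathbb E}X)^8=O(\theta^6).\tag{15}$$
In Lemma B.1 each site $x$ contributes four operators. For two sites $x>y$, they occur in the order
$$\psi_x\sigma_x^*\cdots\psi_y\sigma_y^*\cdots\sigma_y\psi_y^*\cdots\sigma_x\psi_x^*.$$
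Whenever an unstarred operator of one site precedes a starred operator of the other, the two anticommute. So every pair joining the two sites has value $0$, $\pm Q_{ij}(x,y)$ or $\pm Q_{ij}(y,x)$. By Lemma B.2, for sites in $\mathcal B$ all pair values are bounded, and those joining sites more than $\sqrt\theta$ apart are $O(\theta^{-1/2})$.

Expand the left side of (15) as the sum of $\widetilde{\mathbb E}\prod_i(\chi_{x_i}-\widetilde{\mathbb E}\chi_{x_i})$ over $(x_1,\dots,x_8)\in\mathcal B^8$. Call an entry *isolated* if it is more than $\sqrt\theta$ from the other seven, and let $I$ be the set of isolated entries. Since $\chi_x^2=\chi_x$, each summand is a linear combination, with boundedly many bounded coefficients, of terms
$$\widetilde{\mathbb E}\Bigl[\prod_{x\in I}(\chi_x-\widetilde{\mathbb E}\chi_x)\prod_{x\in S}\chi_x\Bigr],\tag{16}$$
where $S$ is a set of values of non-isolated entries.

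In a Wick pairing for the sites in $I\cup S$, call a site *closed* if its four operators are paired among themselves. These operators form two adjacent couples, so the sign of such a pairing factors, and a closed site $x$ contributes the factor $\widetilde{\mathbb E}\chi_x$. By inclusion–exclusion, (16) is the sum over the pairings in which no site of $I$ is closed. In such a pairing, each site of $I$ belongs to at least two pairs that join it to other sites. There are therefore at least $|I|$ such pairs, and (16) is $O(\theta^{-|I|/2})$.

Now link two entries when they are within $\sqrt\theta$ of each other. A connected cluster of $m\ge2$ entries can be placed in $O(\theta^{(m+1)/2})=O(\theta^{3m/4})$ ways. So the tuples with $j$ isolated entries contribute
$$O\bigl(\theta^{j}\,\theta^{3(8-j)/4}\,\theta^{-j/2}\bigr)=O(\theta^6).$$
This proves (15).

By (15) and (11), for each $\epsilon>0$ we have $\mathbb P(|X-\widetilde{\mathbb E}X|>\epsilon\theta)=O(\theta^{-1/2})$. Hence $X/\theta\to c_\delta$ in probability under $\mathbb P$. The contents of $q/\lambda$ are distinct, so part (a) gives
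$$0\le|q/\lambda|-X\le\bigl(4(1-\cos\delta)+o(1)\bigr)\theta$$
with probability tending to $1$. Letting $\delta\to0$ completes the proof. $\square$

## References

[1] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[2] A. Borodin, A. Okounkov and G. Olshanski, Asymptotics of Plancherel measures for symmetric groups, *J. Amer. Math. Soc.* 13 (2000), 481–515.

[3] T. Ceccherini-Silberstein, F. Scarabotti and F. Tolli, *Representation Theory of the Symmetric Groups*, Cambridge University Press, 2010.

[4] P. Diaconis, A generalization of spectral analysis with application to ranked data, *Ann. Statist.* 17 (1989), 949–979.

[5] P. Diaconis and A. Lindroth, Probabilizing the rook monoid, arXiv:2612.29719.

[6] J. Friedman and P. Hanlon, On the Betti numbers of chessboard complexes, *J. Algebraic Combin.* 8 (1998), 193–203.

[7] G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952.

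[8] G. James and A. Kerber, *The Representation Theory of the Symmetric Group*, Addison-Wesley, 1981.

[9] K. Johansson, Discrete orthogonal polynomial ensembles and the Plancherel measure, *Ann. of Math.* 153 (2001), 259–296.

[10] S. Kim, Tiling branching multiplicity spaces with $GL_2$ pattern blocks, arXiv:1210.8206.

[11] J. M. Liu and H. Zhu, An extension of Viennot's shadow to rook placements via orbit harmonics, arXiv:2510.23735.

[12] M. E. Malandro, Inverse semigroup spectral analysis for partially ranked data, arXiv:1110.5679.

[13] M. Malandro and D. N. Rockmore, Fast Fourier transforms for the rook monoid, arXiv:0709.4175.

[14] A. I. Molev, Gelfand–Tsetlin bases for classical Lie algebras, arXiv:math/0211289.

[15] A. Okounkov, Infinite wedge and random partitions, *Selecta Math. (N.S.)* 7 (2001), 57–81.

[16] A. Okounkov, Symmetric functions and random partitions, arXiv:math/0309074.

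[17] V. V. Petrov, *Sums of Independent Random Variables*, Springer, 1975.

[18] B. Steinberg, Möbius functions and semigroup representation theory II: character formulas and multiplicities, *Adv. Math.* 217 (2008), 1521–1557.

[19] O. Yacobi, An analysis of the multiplicity spaces in branching of symplectic groups, arXiv:0907.3247.

[20] H. Zhu, Rook placements and orbit harmonics, arXiv:2510.25106.
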